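# What Is Lost by Planning Kinematically? Path Length of Memoryless Navigation in the Plane and in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to navigate a second-order robot is to design a memoryless velocity field and make the robot track it. We ask how much path length this costs in unknown environments. The benchmark is a deterministic strategy with unlimited memory that knows its position, measures the distance to the nearest obstacle with small errors, and reaches the target within length $T$ throughout a class of environments. Free spaces are bounded and connected, closest points are unique in a uniform neighborhood of the obstacles, and our controllers may use an arbitrarily small part of the safety distance. In dimension $n\ge3$, only a constant factor is lost: one smooth function of position and measured distance reaches the target from almost every start within length $O(T)$. In the plane, there are classes on which every locally sensing kinematic planner needs length $\Omega(T^2/\log^5T)$. A static feedback designed directly for the double integrator recovers $O(T)$ there. Among unknown nonconvex obstacles, these controllers give path lengths linear in a given bound on the surface area, which is the optimal order. The required gains are very large, and travel time is not bounded.

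## I. Introduction

Feedback navigation often begins with a kinematic planner, that is, a vector field whose integral curves avoid the obstacles and approach the target. Potential fields [1] and navigation functions [2] are the classical examples. Planners that need only local information have been obtained for sufficiently curved convex obstacles [3], [4] and for ellipsoids [5].

The planner is then transferred to the robot's dynamics. Reference governors do this through an auxiliary state [6]. Sawant and Tayebi [7] do it for the double integrator with static feedback that evaluates the planner at the robot's own position. Their motivation is that first-order designs handle more obstacle geometries than existing second-order designs. More recently, Kvalheim [8] studied the stabilization of first-order dynamics inside second-order systems on manifolds, and Mirtaba and Cohen [9] treated vector field following for quadrotors.

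Guarantees on path length in unknown environments come from algorithms with memory. The Bug algorithms [10] store points of their own path, and the best of their bounds is linear in the obstacle perimeter. In higher dimensions, entire surfaces may have to be searched [11], [12]. The hybrid controller of [13] handles planar nonconvex obstacles using discrete modes and a stored point. We know of no published continuous memoryless controller with a comparable length guarantee among unknown obstacles of general shape.

The approach of [7] therefore raises a basic question. Does a robot lose anything by following a kinematic planner, compared with using its velocity more freely, or with having unlimited memory? Under the assumptions of Section III, we give three answers.

1. For $n\ge3$, a kinematic planner matches the worst-case length of any error-tolerant strategy with memory and the same sensor, up to a factor depending only on $n$ (Theorem 1).
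2. For $n=2$, every local kinematic planner can be almost quadratically worse, and so can every lift that reproduces its trajectories (Theorem 4). Static second-order feedback removes this loss (Theorem 2).
3. For obstacles with a given bound on their surface area, our controllers attain the optimal order of worst-case length (Theorem 3).

Several ingredients are classical. Flows can simulate machines [14], [15], and planar flows are much more limited than spatial ones [16]. Recovery from an arbitrary memory state is Dijkstra's self-stabilization [17]. Our planar example adapts pointer chasing [18], and its analysis uses the sampling argument of Clarkson and Shor [19]. The difficulty specific to navigation is that the same coordinates must hold both the memory and the robot's location, and that almost every point must be a valid start.

Sections II and III fix the notation and the problem. Section IV constructs the controllers, Section V treats two classes of environments, and Section VI concludes. Proofs are in the Appendix.

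## II. Notations and Preliminaries

The closed ball of radius $R$ about $\mathbf x$ is $\mathcal B_R(\mathbf x)$. For a closed obstacle set $\mathcal O\subset\mathbb R^n$, $n\ge2$, write
$$d(\mathbf x)=\operatorname{dist}(\mathbf x,\mathcal O),\qquad d_r=d-r,\qquad \mathcal X_p=\{d\ge p\}.$$
Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive, depend only on $n$, and may change between occurrences.

**Fact 1** [20, Theorem 4.8]. Suppose that every $\mathbf x$ with $d(\mathbf x)<R$ has a unique closest point $\Pi(\mathbf x)\in\mathcal O$. Then $\Pi$ is continuous there. If $0<d(\mathbf x)<R$, the vector $\boldsymbol\eta=(\mathbf x-\Pi(\mathbf x))/d(\mathbf x)$ satisfies $d(\mathbf x+t\boldsymbol\eta)=d(\mathbf x)+t$ for $-d(\mathbf x)\le t\le R-d(\mathbf x)$.

**Fact 2** [21, Chapter II]. Each component of the complement of a compact connected subset of $\mathbb R^n$, $n\ge2$, has a connected boundary.

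**Fact 3.** Let a locally Lipschitz vector field be smooth near a set $\Sigma$ of equilibria, each having an eigenvalue with positive real part. The initial states whose solutions converge to a point of $\Sigma$ form a null set.

Indeed, by the center-stable manifold theorem [22, Theorem III.7], solutions that remain near such an equilibrium lie on a submanifold of positive codimension. Countably many such neighborhoods cover $\Sigma$, and the flow maps are locally bi-Lipschitz.

## III. Problem Statement

Fix a target $\mathbf x_d$ and lengths $0<\delta\le r$. As in [7], $r$ is the robot's radius plus a safety distance.

**Assumption 1.** The free space $\mathcal X_r$ is bounded and connected, and $d_r(\mathbf x_d)\ge\delta/2$. Every point with $d<r+\delta$ has a unique closest point on $\mathcal O$.

An *environment* is a set $\mathcal O$ satisfying Assumption 1. It need not be convex or smooth. The robot knows its position and measures the 1-Lipschitz scalar
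$$\rho(\mathbf x)=\min\{d_r(\mathbf x),\delta\}\in[-r,\delta].$$

**Definition 1.** A *strategy* is any rule that chooses a waypoint $\mathbf p_{j+1}$ from the start $\mathbf p_0$ and the readings $m_0,\dots,m_j$. A class $\mathcal C$ of environments is *$T$-navigable*, where $T\ge\delta$, if some strategy, tolerance $\sigma_0>0$ and integer $N_0$ have the following property. In every environment of $\mathcal C$, for every start with $d_r(\mathbf p_0)\ge\delta/2$ and all readings with $|m_j-\rho(\mathbf p_j)|\le\sigma_0$, the waypoints reach $\mathbf x_d$ within $N_0$ steps, along a polygon in $\mathcal X_r$ of length at most $T$.

**Definition 2.** A *local planner of range $R$* assigns to each $\mathcal O\in\mathcal C$ a locally Lipschitz field $\mathbf v_d$ on an open subset of $\mathbb R^n\setminus\mathcal O$, whose value at $\mathbf x$ depends only on $\mathbf x$ and $\mathcal O\cap\mathcal B_R(\mathbf x)$.

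We consider the two models
$$\dot{\mathbf x}=\mathbf v_d(\mathbf x),\tag{1}$$
$$\dot{\mathbf x}=\mathbf v,\qquad\dot{\mathbf v}=\mathbf u.\tag{2}$$

**Problem 1.** Given a $T$-navigable class $\mathcal C$ and $0<\varepsilon<\delta$, find one static feedback with the following properties in every environment of $\mathcal C$.

- **R1.** Every solution with $\mathbf x(0)\in\mathcal X_r$ remains in $\mathcal X_{r-\varepsilon}$.
- **R2.** Every such solution satisfies $\int_0^\infty\|\dot{\mathbf x}\|\,dt\le CT$.
- **R3.** The target equilibrium is locally exponentially stable and attracts almost every such solution.

For (2), the initial velocity is arbitrary, and "almost every" refers to $\mathcal X_r\times\mathbb R^n$. Requirement R1 is slightly weaker than the exact invariance in [7].

## IV. Feedback Control Design

### A. A machine that needs no initialization

A static controller cannot choose its initial state, so we first remove the strategy's need for a clean start.

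A *machine* consists of a finite set $Q$, positions $\mathbf p:Q\to\mathbb R^n$ and a transition map $\tau:Q\times\mathbb R\to Q$. A *$\sigma$-run* is a sequence $q_{j+1}=\tau(q_j,m_j)$ with $|m_j-\rho(\mathbf p(q_j))|\le\sigma$. It halts when $\mathbf p(q_j)=\mathbf x_d$.

**Lemma 1.** For the data of Problem 1, there exist a machine, $\sigma\in(0,\varepsilon)$ and an integer $N_1$ such that:

1. Each transition moves the position by at most $\varepsilon/8$, and each point of $\mathcal B_{T+2\delta}(\mathbf x_d)$ is within $\varepsilon/8$ of some $\mathbf p(q)$.
2. In each environment of $\mathcal C$, every $\sigma$-run from any state with $d_r(\mathbf p(q_0))\ge-\varepsilon/4$ halts within $N_1$ transitions. Its polygon lies in $\mathcal X_{r-\varepsilon/2}$ and has length at most $CT$.

*Proof.* See Appendix A.

### B. A vector field that executes the machine

The robot will travel along the edges of a fine grid, and its small offset from the edge will store the machine's state. Choose the unit of length so small that $T\ge N_1$ and $\sigma$ exceeds a sufficiently large constant depending only on $n$.

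*1) Carrier flow.* Let $\psi=\sin x_1\sin x_2$ and
$$\mathbf f_0=(\partial_2\psi,-\partial_1\psi,0,\dots,0)-\mu(\psi)\nabla\psi.\tag{3}$$
Here $\mu$ is smooth and odd, vanishes on $[-1/8,1/8]$, and satisfies $0<\mu(y)\le y/10$ for $y>1/8$.

The set $\psi=0$ is a square grid in the $(x_1,x_2)$-plane, and $\mathbf f_0$ orients its edges. Each edge has two successors. The sign of $\psi$ determines which one a nearby trajectory takes.

On each edge, let $s$ be twenty times the signed distance from the midpoint in the direction of flow. The *gate* of the edge is the component of $\{|s|\le10,\ |\psi|\le1/2\}$ containing the midpoint. Gates are disjoint and have uniformly regular coordinates
$$(s,\mathbf y),\qquad \mathbf y=(\psi,x_3,\dots,x_n).$$
In a gate, $\alpha:=\nabla s^\top\mathbf f_0$ satisfies $1\le\alpha\le C$.

*2) Capture at the target.* In the gate of one edge $e_*$, consider the box
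$$4\le s\le6,\qquad \|\mathbf y-(1/10,0,\dots,0)\|\le1/50.$$
Modify the function $-s$ inside this box by inserting a canceling pair of nondegenerate critical points: a minimum and a saddle of index one. Call the resulting function $U$. In the box, replace $\mathbf f_0$ by $-\alpha\nabla U$, with the gradient taken in gate coordinates. This model depends only on $n$. Translate the grid so that the minimum is $\mathbf x_d$.

The basin of the minimum is open, while the unstable manifold of the saddle is a curve. Hence an open set of trajectories entering the box converges to $\mathbf x_d$. Let $\mathbf y_*$ be the transverse coordinate with which one of them enters.

*3) Codes.* A *node* is a pair $(e,\mathbf w)$ consisting of an edge and $\mathbf w\in\mathbb Z^{n-2}$. It is located at the midpoint of $e$, with remaining coordinates $\mathbf w$. Its successors are the nodes $(e',\mathbf w')$ such that $e'$ follows $e$ and $\|\mathbf w'-\mathbf w\|_\infty\le1$.

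Each cell boundary is a directed cycle. Consequently, two nodes at distance $D$ are joined by a walk of between $1$ and $C(1+D)$ steps that stays within $C$ of the segment joining them.

Assign to each state $q$ a node within $C$ of $\mathbf p(q)$, using $(e_*,\mathbf 0)$ for halting states. Fix a walk as above for every transition. From every node in $\mathcal B_{T+2\delta}(\mathbf x_d)$, also fix an *entry walk* to a state within distance $\varepsilon/8$. A *token* is either a state or an intermediate position on one of these walks. There are finitely many tokens, and each sits at a node.

Give each token two codes $\pm b$, with distinct numbers $b\in[1/100,1/25]$. Choose $\gamma>0$ so small that the intervals of radius $2\gamma r$ about the codes are disjoint and lie in $0.005\le|y_1|\le0.045$. Set
$$\lambda=\gamma\sigma/10,\qquad Z_1=\lambda\mathbb Z\cap[-1/20,1/20],\qquad Z_i=\mathbb Z\quad(i\ge2).$$
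Decrease $\gamma$, if necessary, so that trajectories entering the capture box within $3\lambda$ of $\mathbf y_*$ converge to $\mathbf x_d$.

The points $\mathbf a=(a_1,\mathbf w)\in\prod_iZ_i$ are the *holes* of a gate $e$. They receive destinations as follows.

- Suppose $a_1$ lies in the interval about a code $b$ of a token at $(e,\mathbf w)$. The hole represents that token with the reading $(a_1-b)/\gamma$. This determines the next token, at some node $(e',\mathbf w')$. The destination is $(b',\mathbf w')$, where $b'$ is the code of the next token whose sign selects $e'$.
- For a halting state, the destination is $\mathbf y_*$ instead.
- Every other hole at a node of $\mathcal B_{T+2\delta}(\mathbf x_d)$ is sent in the same way to the first token of that node's entry walk.

*4) Tracks.* For each of these finitely many holes, choose $\mathbf a^+$ within $\lambda$ of its destination, with all the points $\mathbf a^+$ distinct. Its *track* is
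$$\mathbf y=\mathbf a+\phi_2(s)(\mathbf a^+-\mathbf a),\qquad1\le s\le2.\tag{4}$$
Here $\phi_2$ is smooth, equals $0$ for $s\le1$ and $1$ for $s\ge2$, and has positive derivative in between.

This is the only step at which the dimension matters.

- For $n\ge3$, generic endpoints make the tracks disjoint. A meeting would require $\mathbf a^+-\tilde{\mathbf a}^+$ to lie on a given ray of $\mathbb R^{n-1}$.
-  For $n=2$, tracks may cross, but only with different slopes. When traversed with $\dot s=\alpha$, they are disjoint in $(\mathbf x,\mathbf v)$-space.

Choose smooth cutoffs $\chi_{\mathbf a}\in[0,1]$ with disjoint compact supports in $|y_1|<1/8$, each equal to $1$ near its track. They depend on $\mathbf x$ when $n\ge3$, and on $(\mathbf x,\mathbf v)$ when $n=2$. Fix $\nu\ll\lambda$ so that translating a track by at most $2\nu$ in each transverse coordinate keeps it in the interior of $\{\chi_{\mathbf a}=1\}$.

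*5) The field.* Outside the gates, set $\mathbf F=\mathbf f_0$. Inside a gate, apart from the capture box, define $\mathbf F(\mathbf x,\mathbf v,m)$ by
$$\begin{aligned}
F^s&=\alpha\,(1-A(s)B(\mathbf y)),\\
\mathbf F^{\mathbf y}&=-\mu(y_1)\|\nabla\psi\|^2\mathbf e_1+\gamma\alpha\,\phi_1(s)\kappa(y_1)\operatorname{sat}(m)\,\mathbf e_1\\
&\quad+A(s)\mathbf G(\mathbf y)+\alpha\phi_2'(s)\sum_{\mathbf a}\chi_{\mathbf a}(\mathbf a^+-\mathbf a).
\end{aligned}\tag{5}$$
The new functions in (5) are smooth and are chosen as follows.

- $\phi_1\ge0$ has support in $[-6,-5]$ and integral $1$.
- $\kappa\in[0,1]$ equals $1$ for $|y_1|\le1/20$ and has support in $|y_1|<1/8$.
- $\operatorname{sat}$ is the identity on $[-r,\delta]$, is bounded by $2r$, and has bounded derivative.
- $A\in[0,1]$ has support in $[-4,-1]$ and equals $1$ on $[-3,-2]$.
- $B\in[0,1]$ vanishes near each hole and for $|y_1|\ge2/5$. It equals $1$ at points with $|y_1|\le1/4$ whose sup-distance from every hole is at least $\nu$.
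- Each $G_i\in[-1,1]$ is zero or points toward the nearest point of $Z_i$. It vanishes on $Z_i$, at midpoints of consecutive points of $Z_i$, and for $|y_1|\ge2/5$. On $|y_1|\le1/4$, it depends only on $y_i$, has no other zeros, and has positive derivative at the midpoints.

We take $B$ and $\mathbf G$ periodic in $x_3,\dots,x_n$. Then $\mathbf F$ is smooth with bounded first derivatives. It satisfies $\|\mathbf F\|\le V$, where $V$ depends only on $n$.

Each gate performs three operations in order. It adds the measurement to the stored code. It blocks the robot until this sum has been rounded to a hole. It then carries the robot along a track to the next code.

### C. The resulting controllers

**Theorem 1.** Let $n\ge3$, let $\mathcal C$ be $T$-navigable, and let $0<\varepsilon<\delta$. Then $\mathbf F$ is independent of $\mathbf v$, and system (1) with the local planner
$$\mathbf v_d(\mathbf x)=\mathbf F(\mathbf x,\rho(\mathbf x))$$
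satisfies R1–R3 in every environment of $\mathcal C$.

**Theorem 2.** Let $n\ge2$, with $\mathcal C$ and $\varepsilon$ as above. For all sufficiently large $k$, system (2) with
$$\mathbf u=-k(1+\|\mathbf z\|^2)\mathbf z,\qquad\mathbf z=\mathbf v-\mathbf F(\mathbf x,\mathbf v,\rho(\mathbf x)),\tag{6}$$
satisfies R1–R3 in every environment of $\mathcal C$.

*Proof.* See Appendix B for both theorems.

For $n\ge3$, the law (6) tracks a kinematic planner. For $n=2$, its desired velocity depends on the actual velocity. Theorem 4 shows why the two cases differ.

## V. Examples of Navigable Classes

### A. General obstacles with bounded surface area

Let $\mathcal C_S$ consist of all environments for which $\partial\mathcal X_r$ has $(n-1)$-dimensional measure at most $S$.

**Theorem 3.**

1. If nonempty, $\mathcal C_S$ is $CS\delta^{2-n}$-navigable. Theorems 1 and 2 therefore give memoryless controllers with path length at most $CS\delta^{2-n}$ on this class.
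2. If $r=\delta$ and $S\delta^{1-n}$ is sufficiently large, every deterministic navigation rule using this sensor, with or without memory, has worst-case length at least $cS\delta^{2-n}$ on $\mathcal C_S$.

*Proof.* See Appendix C.

The search and adversary arguments behind this theorem follow [10], [11]. The new conclusion is that a continuous memoryless controller attains the same order.

### B. A planar class that defeats kinematic planning

In this subsection and in Appendix D, constants may depend on $r$, $\delta$ and the sensing range $R$. Choose units with $R\le1$ and $r+\delta\le1$.

For a large integer $N$, let $K=\lceil\log_2N\rceil+2$. A *word* is a list $\mathbf j=(j_1,\dots,j_K)$ of distinct elements of $\{1,\dots,N\}$ with $j_1=1$. It defines a tree $\Gamma_{\mathbf j}$ with three parts:

- a hall $[0,10N+10]\times\{0\}$;
- a gallery $[0,10N+10]\times\{4N\}$, whose left end is $\mathbf x_d$;
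- corridors $\{10j\}\times[0,H_j]$ for $1\le j\le N$.

The corridor heights are
$$H_{j_i}=2N+j_{i+1}\ \ (i<K),\qquad H_{j_K}=4N,\qquad H_j=2N\ \text{ otherwise}.$$
Let $\mathcal O_{\mathbf j}=\{\mathbf x:\operatorname{dist}(\mathbf x,\Gamma_{\mathbf j})\ge1\}$, and let $\mathcal K_N$ be the finite class of these environments. The height of corridor $j_i$ names the next corridor to visit, and only the last one reaches the gallery.

**Theorem 4.** For all sufficiently large $N$:

1. The class $\mathcal K_N$ is $T$-navigable with $T=CN\log N$.
2. For every local planner of range $R$, some environment of $\mathcal K_N$ has a non-null set of starts in $\mathcal X_r$ whose solutions either fail to converge to $\mathbf x_d$ or have length greater than
$$\frac{cN^2}{\log^3N}\asymp\frac{T^2}{\log^5T}.\tag{7}$$
3. Suppose the planner converges from almost every start in each environment. Then any locally Lipschitz feedback for (2) that leaves $\{\mathbf v=\mathbf v_d(\mathbf x)\}$ invariant exceeds the length (7) on an open set of initial states in some environment.

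*Proof.* See Appendix D.

Claim 3 covers the velocity tracking law of [7] for every gain, whenever that law is locally Lipschitz. By contrast, (6) has length $O(N\log N)$ on $\mathcal K_N$.

## VI. Conclusion

In dimension three and higher, kinematic planners can match the worst-case path length of strategies with memory up to a constant factor. In the plane they can be almost quadratically worse. Their trajectories cannot cross, whereas those of a second-order robot can, and this difference suffices to remove the loss.

These results describe what static feedback can achieve in principle. The field stores every machine state in a small offset, so its derivatives and the gain $k$ can be exponentially large in $T/\delta$. We give no bound on travel time, and the controller depends on the class and on $\varepsilon$. The planar lower bound uses a specially designed class. Whether a planar kinematic planner can achieve length $O(S)$ on all of $\mathcal C_S$ is not settled here.

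## Appendix

### A. Proof of Lemma 1

Put
$$\ell=\frac{\varepsilon}{20n},\qquad\sigma=\min\Big\{\frac{\sigma_0}2,\frac{\ell}{8\sqrt n}\Big\},\qquad\mathcal G=\ell\mathbb Z^n\cap\mathcal B_{T+3\delta}(\mathbf x_d).$$
By Fact 1 and Definition 1, in every environment of $\mathcal C$,
$$\mathcal X_{r-\varepsilon/2}\subset\mathcal B_{T+\delta}(\mathbf x_d).\tag{8}$$
Stored readings are clipped to $[-r,\delta]$ and rounded to $\sigma\mathbb Z$, so their error is at most $2\sigma$. The machine has two modes.

*Search.* The machine executes the strategy from a point of $\mathcal G$, subdividing each segment into steps of length at most $\ell$. Its state contains the start, the stored readings and the current subdivision point. It aborts if a reading is below $-\sigma$, or if continuing would exceed $N_0$ waypoints or length $T$. It then moves to a nearest grid point and begins to climb.

*Climb.* A round begins with a reading at a base point $\mathbf b\in\mathcal G$. If the reading is at least $5\delta/8$, a new search starts at $\mathbf b$. Otherwise, the machine visits the points $\mathbf b\pm\ell\mathbf e_i$, and one with the largest stored reading becomes the next base.

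There are finitely many states. A transition that would require a grid point outside $\mathcal G$ is replaced by staying in place. By (8), such transitions do not occur in the runs below. Claim 1 is immediate.

Consider a complete round with $d_r(\mathbf b)\ge-\varepsilon/2$ that does not start a search. Then $t=\delta-d_r(\mathbf b)>\delta/4$. Some signed coordinate vector $\mathbf e$ satisfies $\mathbf e^\top\boldsymbol\eta\ge1/\sqrt n$. Fact 1 gives
$$d(\mathbf b+\ell\mathbf e)\ge d(\mathbf b)+t-\|t\boldsymbol\eta-\ell\mathbf e\|\ge d(\mathbf b)+\frac{\ell}{\sqrt n}-\frac{\ell^2}{2t}\ge d(\mathbf b)+\frac{3\ell}{4\sqrt n}.$$
Reading errors cost at most $4\sigma$, so the round gains at least $\ell/(4\sqrt n)$.

After length at most $C\delta$, a search therefore starts with $d_r\ge\delta/2$ and a correct history. By Definition 1, it never aborts and reaches $\mathbf x_d$.

An arbitrary initial state adds at most one incorrect search or one incomplete round. The abort rule keeps the positions of that search at $d_r\ge-\varepsilon/4$. Moving to the grid and probing lose at most $(\sqrt n+3)\ell\le\varepsilon/4$ more. The total length is at most $2T+C\delta$, and the number of transitions is uniformly bounded. ∎

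### B. Proof of Theorems 1 and 2

We work in the units of Section IV-B. The factor in (6) then becomes $1+h^2\|\mathbf z\|^2$ for a fixed $h>0$. For system (1), put $\mathbf z=\mathbf 0$. Fix $\theta>0$ much smaller than $\nu$, and write $\operatorname{len}(I)$ for the length traveled during a time interval $I$.

*1) Tracking estimates.* If $\|\mathbf v\|\ge2V$, then
$$\frac d{dt}\|\mathbf v\|\le-\frac{kh^2}{8}\|\mathbf v\|^3.$$
The robot thus travels at most $4/(kh^2V)$ before its speed falls to $2V$, and this speed bound then persists. For large $k$ the initial distance is below $\theta$. We start the analysis after it.

On an interval $I$ along which $\partial\mathbf F/\partial\mathbf v=0$, we have, almost everywhere,
$$\frac d{dt}\|\mathbf z\|\le-k\|\mathbf z\|+L\|\mathbf v\|.$$
Since $\rho$ is 1-Lipschitz, $L$ is independent of the environment. For large $k$, it follows that
$$\int_I\|\mathbf z\|\,dt\le\theta(1+\operatorname{len}(I)),\qquad\|\mathbf z(t)\|\le\theta\ \text{ if }[t-\theta,t]\subset I.\tag{9}$$
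The component $F^s$ never depends on $\mathbf v$. The same calculation therefore gives, on every interval spent in a gate,
$$\int_I|\dot s-F^s|\,dt\le\theta(1+\operatorname{len}(I)).\tag{10}$$

*2) Length of a passage.* Call a Lipschitz function $W$ a *progress function* if its oscillation is at most $C$ and $\dot W\ge c\|\mathbf F\|-C\|\mathbf z\|$ almost everywhere. Where such a function exists and (9) applies, integration gives
$$\operatorname{len}(I)\le C,\qquad\int_I\|\mathbf z\|\,dt=O(\theta).\tag{11}$$
A coordinate that $\mathbf F$ moves monotonically is then monotone up to $O(\theta)$. We consider five regions.

(a) On $|\psi|\ge1/5$, we have $\nabla|\psi|^\top\mathbf F\le-c\|\nabla\psi\|^2$ and $\|\mathbf F\|\le C\|\nabla\psi\|$. The inequalities
$$2|\psi|(1-|\psi|)\le\|\nabla\psi\|^2\le1-\psi^2$$
show that $\arccos|\psi|$ is a progress function. Each stay in this region has bounded length. Once $|\psi|\le1/5$, we have $|\psi|\le1/4$ forever.

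(b) In the square of half-width $5/4$ about a vertex, $\mathbf F=\mathbf f_0$. Let $\xi_1$ be the outgoing coordinate and $\xi_2$ the incoming one. Since $\cos(5/4)>3/10$, the field increases $|\xi_1|$ at rate at least $|\sin\xi_1|/5$ and decreases $|\xi_2|$ at rate at least $|\sin\xi_2|/5$. Hence $|\xi_1|-|\xi_2|$ is a progress function. From $|\xi_1|,|\xi_2|\le\pi/2-2/5$, the robot stays in the square until it reaches $s=-8$ in an outgoing gate.

(c) In a gate, on $-9\le s\le0$, use
$$W=Cs-\sum_i\operatorname{dist}(y_i,Z_i).$$
Here $F^s\ge0$, and the measurement term is bounded by $CF^s$. Every other transverse term moves $y_i$ toward the nearest point of $Z_i$. Thus $W$ is a progress function, and a robot starting at $s\ge-8$ can leave only through $s=0$.

(d) On $-1\le s\le3$, we have $F^s\ge1$. By (10) and the speed bound, $s$ increases by at least $t/2-\theta$ during a time $t$. This part has bounded duration and length, even where $\mathbf F$ depends on $\mathbf v$.

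(e) From $s\ge3$, the robot cannot return to $s=2$, by (d). Until $s=8$, the coordinate $s$ is a progress function, except in the target gate. There, split the displacement from each critical point of $U$ into its unstable and stable parts. Near that point, $\|\boldsymbol\xi_u\|-\|\boldsymbol\xi_s\|$ is a progress function. Cut off these two local functions and add a large multiple of $-U$ to obtain one on the whole region.

Every point with $|\psi|\le1/4$ is a valid starting point for one of (b)–(e). A solution therefore passes from gate to gate, using length at most $C$ before the first gate and for each passage. If it stops making passages, its remaining length is at most $C$.

*3) Solutions that stop.* A solution of finite length converges in position. For (2), its acceleration is bounded, so $\mathbf v\to\mathbf 0$. In both models the limit is an equilibrium, and hence a zero of $\mathbf F$.

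Apart from $\mathbf x_d$, the zeros are of four kinds:

- grid vertices, which have an eigenvalue $1$;
- cell centers, which have eigenvalues $\mu(1)\pm i$;
- the saddle of $U$;
- points where $AB=1$ and $\mathbf G=\mathbf 0$.

A zero of the last kind is not a hole, so some $y_i$ is a midpoint of $Z_i$. The Jacobian there is block triangular and has the positive eigenvalue $\partial G_i/\partial y_i$. Near every zero, $\mathbf F$ is independent of $\mathbf v$ and $m$.

An eigenvalue $\omega$ of $D\mathbf F$ gives second-order eigenvalues satisfying $\zeta^2+k\zeta=k\omega$. If both roots had nonpositive real parts, those parts would lie in $[-k,0]$, which forces $\operatorname{Re}\omega\le0$. Unstable zeros therefore remain unstable for (2).

By Fact 3, only a null set of solutions stops anywhere other than $\mathbf x_d$. At $\mathbf x_d$, all $\omega$ are real and negative, so both systems are locally exponentially stable.

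*4) Execution of the machine.* Consider a complete passage that starts at $s=-8$ with $|y_1|\le1/4$. On $-3\le s\le-2$, the component $F^s$ vanishes outside the $\nu$-neighborhoods of the holes. By (11), the robot must come within $\nu$ of some hole $\mathbf a$ to cross this interval. It then stays within $\nu+O(\theta)$ of $\mathbf a$ until $s=1$.

At $s=1$, (9) gives $\|\mathbf z\|\le\theta$. While the state is in the interior of $\{\chi_{\mathbf a}=1\}$, (9) continues to apply, and
$$\mathbf y-\mathbf a-\phi_2(s)(\mathbf a^+-\mathbf a)$$
changes by only $O(\theta)$. By the choice of $\nu$, the state cannot leave that set before $s=2$. The robot thus exits the track within $2\lambda$ of its destination.

Suppose the destination is $(b',\mathbf w')$. The carrier flow preserves $\mathbf y$ up to $O(\theta)$, so the robot enters the prescribed next gate. If $\mathbf p$ is any point within $C$ of that node, the measurement term changes $y_1$ by
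$$\gamma\big(\rho(\mathbf p)+O(1)\big)+O(\theta).$$
Rounding changes $y_1$ by at most $\lambda+\nu+O(\theta)$ and retains $\mathbf w'$. If the robot passes this gate too, its hole therefore represents the correct token, with a reading whose error is at most
$$C+4\lambda/\gamma\le\sigma.$$

If the destination is $\mathbf y_*$, continuity brings the robot into a small sublevel set of $U$ about $\mathbf x_d$. By (11), $U$ can subsequently increase by only $O(\theta)$. The solution stays near $\mathbf x_d$ and, having finite length, converges to it.

Now let $\mathbf x(0)\in\mathcal X_r$. The first complete passage, if there is one, occurs within distance $C$. By (8), its hole has a destination. Whatever token it selects, the ensuing walk reaches a state $q_0$ within $\varepsilon/8+C\le\varepsilon/4$ of $\mathbf x(0)$.

From then on, the robot stays within $C\le\varepsilon/2$ of the polygon of a $\sigma$-run, or of an initial part of one. Lemma 1 gives R1 and bounds the length by $C(T+N_1)\le CT$. Every solution that does not stop prematurely converges to $\mathbf x_d$. Step 3 completes the proof of R3. ∎

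### C. Proof of Theorem 3

*1) Proof of Claim 1.* By Fact 1, each $\mathbf x\in\partial\mathcal X_r$ is touched from both sides by balls of radius $\delta$. Every line parallel to $\boldsymbol\eta$ and within $\delta/4$ of $\mathbf x$ meets $\partial\mathcal X_r$ between these balls. Projection shows that the boundary has measure at least $c\delta^{n-1}$ in the open ball of radius $\delta/2$ about $\mathbf x$.

Thus $\partial\mathcal X_r$ is covered by $M\le CS\delta^{1-n}$ balls of radius $\delta$. Its outer boundary is connected by Fact 2, so $\operatorname{diam}\mathcal X_r\le2\delta M$.

Use the grid $\mathbf p_0+a\mathbb Z^n$ with $a=\delta/(20\sqrt n)$, allow diagonal steps, and take $\sigma_0=\delta/20$. Declare a visited site *open* if its first reading is at least $\delta/4$ and one of the following holds:

- the reading is at most $3\delta/4$;
- the site is within $\delta$ of the segment $[\mathbf p_0,\mathbf x_d]$.

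Perform depth-first search, expanding only open sites. At an open site within $\delta/20$ of $\mathbf x_d$, go directly to the target. Open sites have $d_r\ge\delta/5$, so all moves are safe. They lie near the boundary or the segment, so there are at most $CM$ of them. The total length is at most $C\delta M$.

It remains to show that the search succeeds. Fact 1 retracts $\mathcal X_r$ continuously onto $\mathcal X_{r+\delta/2}$, so the latter is connected. By Fact 2, the endpoints of each excursion of the segment outside this set belong to one connected subset of $\{d_r=\delta/2\}$.

Hence $\mathbf p_0$ and $\mathbf x_d$ are joined by a chain with steps shorter than $a$, contained in
$$\big([\mathbf p_0,\mathbf x_d]\cap\mathcal X_{r+\delta/2}\big)\cup\{d_r=\delta/2\}.$$
The nearest grid sites form a walk, and each is open under every admissible reading.

*2) Proof of Claim 2.* Take $D=cS^{1/(n-1)}$. Let the obstacles be $\{\|\mathbf x-\mathbf x_d\|\ge2D\}$ and the sphere of radius $D$ about $\mathbf x_d$, with one opening of radius $4\delta$. This environment belongs to $\mathcal C_S$.

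There are at least $c(D/\delta)^{n-1}$ possible centers for the opening, mutually $20\delta$ apart. Start the robot between the spheres. Until it comes within $6\delta$ of the opening's center, its readings are those of a closed sphere. A path of length $T$ comes that close to at most $1+T/(8\delta)$ possible centers. Success for every opening requires $T\ge cS\delta^{2-n}$. ∎

### D. Proof of Theorem 4

*1) Proof of Claim 1.* The passages have half-width $1$, round ends and well-separated T-junctions. Points with $d<1$ thus have unique closest points, and Assumption 1 holds.

The strategy first moves to the center line of its passage. From the gallery, it goes directly to the target. Otherwise, it goes through the hall to corridor $1$.

It ascends a corridor in steps of $\delta/10$ until it reaches the gallery or obtains a reading below $\delta/2$. With $\sigma_0=\delta/10$, such a reading occurs at $0.3\delta\le d_r<0.6\delta$. This is safe and determines the integer height of the corridor, hence the next index. Each of the $K$ corridors costs length $O(N)$.

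*2) Proof of Claim 2.* Define the zones
$$\mathcal D_j=[10j-1,10j+1]\times[N,\infty).$$
At free points below height $3N+1$, the planner depends on $H_j$ only inside $\mathcal D_j$. Travel between two different zones costs length at least $N$.

Put $t=\lfloor N/(20K^3)\rfloor$ and fix a start in $\mathcal X_r$ near $(5,0)$. Suppose that, for every word $\mathbf j$, the solution reaches $\mathcal D_{j_K}$ within length $(t-1)N$. Let $\pi_{\mathbf j}$ be its path up to the first such time. This path changes zones at most $t-1$ times. We derive a contradiction in three parts.

*Part 1: Few pairs of zones can be linked.* Fix a prefix $(j_1,\dots,j_i)$ with $i\le K-2$. Call a pair $\{p,q\}$ a *link* if some word with this prefix has the following properties:

- $p$ and $q$ are distinct members of $\{j_{i+1},\dots,j_K\}$;
- its path contains an arc between $\mathcal D_p$ and $\mathcal D_q$ whose interior avoids $\mathcal D_{j_i},\dots,\mathcal D_{j_K}$.

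Choose one such arc for each link. We claim that if links $\{p,q\}$ and $\{p',q'\}$ interlace, meaning $p<p'<q<q'$, then one of their arcs meets an end zone of the other.

Suppose not. Extend each arc vertically from its endpoints to height $4N$. The extended curves lie in a half-plane and have interlaced endpoints on its boundary, so they intersect. The extensions stay in their own end zones. The intersection is therefore an interior point of both original arcs.

The two environments agree on every corridor that is not among the entries $i,\dots,K$ of either word. Hence their vector fields agree near every common interior point of the arcs. By uniqueness, the arcs coincide from their intersection until one of them ends. The other then contains that endpoint, a contradiction.

Now select each index independently with probability $1/t$. Retain a link if both its ends are selected and no other zone met by its arc is selected. Each link is retained with probability at least
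$$t^{-2}(1-1/t)^t\ge\frac1{4t^2}.$$
Retained links do not interlace. They form an outerplanar graph, so their number is at most twice the number of selected indices. Taking expectations shows that each prefix has at most $8Nt$ links.

*Part 2: Choice of a word.* Choose a word uniformly at random. Given its first $i$ entries, any two later entries form a uniform pair of unused indices. The probability that some pair of entries is a link for a prefix preceding both is therefore at most
$$\binom K3\frac{8Nt}{\binom{N-K}2}\le\frac15$$
for large $N$.

Next, fix $j_1,\dots,j_{K-1}$ and consider the values of $j_K$ for which $\pi_{\mathbf j}$ avoids $\mathcal D_{j_{K-1}}$. Any two of these paths coincide until one ends. The path that ends last visits the final zones of all the others, so there are at most $t$ such values. This event has probability at most $t/(N-K)<1/2$.

Consequently, some word has both of the following properties:

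- its path visits $\mathcal D_{j_{K-1}}$;
- for every $i$, no two of its entries after $j_i$ form a link for $(j_1,\dots,j_i)$.

*Part 3: Doubling.* For this word, record only the visits to $\mathcal D_{j_i},\dots,\mathcal D_{j_K}$, and let $n_i$ be the number of changes of zone in that record. The first property gives $n_{K-1}\ge1$.

Each change counted by $n_{i+1}$ must pass through $\mathcal D_{j_i}$, since otherwise it would define a link. Thus $n_i\ge2n_{i+1}$, and
$$n_1\ge2^{K-2}\ge N>t.$$
This is the required contradiction.

Every start near $(5,0)$ therefore fails, or needs length greater than $(t-1)N\ge cN^2/\log^3N$, in some environment. Since the class is finite, this occurs on a non-null set in one environment.

*3) Proof of Claim 3.* By Claim 2, some convergent trajectory of the planner exceeds the length (7) in finite time. It is also the position trajectory of the second-order solution with initial velocity $\mathbf v_d(\mathbf x(0))$. Continuous dependence gives the same strict inequality for an open set of initial states. ∎
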